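# Exact relaxation and consistency of the ersatz material approximation in eigenfrequency topology optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In eigenfrequency topology optimization, holes are usually filled with an ersatz material of small stiffness $\epsilon$ and small mass $\mu$. The filling creates spurious modes, and in finite dimensions it can lead to a wrong optimum. We study the undiscretized problem in linear elasticity, for any continuous nondecreasing function of finitely many eigenvalues. We prove that the supremum over bodies with true holes equals the maximum over sequential laminates of solid and void. We then show that the ersatz problems converge to this problem whatever the ratio $\mu/\epsilon$. For each optimal eigenvalue, the relative error is $O(\epsilon+\mu)$, with a constant that is exponential in the optimal frequency, and both dependences are sharp. If holes must have size at least $h$, the sharp condition for consistency is $\mu h^2/\epsilon\to0$. For trusses, we determine the limit of the conventional lower-bound approximation. The main tool is an exponentially graded foam of negligible volume that supports its own inertia.

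## 1 Introduction

A basic task of topology optimization is to distribute a given volume of elastic material so that its eigenfrequencies are as high as possible [1]. In computations, the holes are filled with an ersatz material of stiffness $\epsilon$ and mass $\mu$. The filling has its own vibration modes, whose eigenvalues are of order $\epsilon/\mu$. The standard remedy for these localized modes is to arrange $\mu\ll\epsilon$ [2].

In finite dimensions, eigenvalues are discontinuous where members vanish [3]. Nishioka and Kanno [4] proved that regularizing only the stiffness ($\mu=0$) gives an epi-convergent approximation. They also gave a two-bar example in which the conventional lower bound on the design variables, which corresponds to $\mu\sim\epsilon$, gives a wrong optimum. Their convergence result uses the compactness of a fixed finite-dimensional design set. In a continuum, the designs can become finer as $\epsilon\to0$, and an estimate that is uniform over all designs is needed.

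Allaire, Aubry and Jouve [5] relaxed the continuum problem by homogenization. Their theorem requires two nondegenerate materials, and they use the limit of void only to derive an algorithm. Nondegeneracy is also assumed in [6], and the limit of degenerate stiffness in the phase-field model of [7] is formal. For the Neumann Laplacian, Bucur, Martinet and Oudet [8] proved existence in a class of degenerate densities, but left open whether this class has the same optimal value as the class of domains. Much more is known in statics, both for compliance [9, 10, 11] and for effective tensors of porous materials [12, 13]. Static results do not control the spectrum, because a part with negligible mass and stiffness can still carry the lowest mode.

In this paper, we solve the continuum problem with true holes. The idea is that a foam whose density decays exponentially away from a structure can have arbitrarily high frequencies of its own. Multiplying its density by a small constant preserves this property. Such a foam can replace the ersatz stiffness and also carry the ersatz mass, at a cost of $O(\epsilon+\mu)$ in volume.

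The results are the following.

- We identify the exact relaxation of eigenfrequency maximization (Corollary 12).
  - Unlike in [5], the second phase is void.
  - Every eigenvalue is covered, for clamped or free structures, with or without non-structural mass.
- We determine when the ersatz approximation is consistent (Theorems 11 and 13, Proposition 14).
  - Without a restriction on the size of holes, optimal values and solutions converge for every scaling of $\mu$ and $\epsilon$. This includes $\mu\gg\epsilon$, where every eigenvalue of every fixed perforated body tends to zero.
  - If holes have size at least $h$, convergence holds for all problems if and only if $\mu h^2/\epsilon\to0$.
  - The error is linear in $\epsilon$ and $\mu$, with a sharp exponential dependence on the frequency.
- We compute the limit of the lower-bound approximation for trusses (Theorem 15). The failure found in [4] cannot occur when the ground structure is fine compared with the wavelength (Proposition 16).

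## 2 Notation and preliminaries

### 2.1 Notation

We write $\mathbb S^d$ for the symmetric $d\times d$ matrices, $\langle\cdot,\cdot\rangle$ for their inner product, and $\preceq$ for the order of symmetric operators. We set $a\odot\xi=(a\xi^\top+\xi a^\top)/2$ and $e(u)=(\nabla u+\nabla u^\top)/2$. The characteristic function of a set $E$ is $\chi_E$.

**Assumption 1.** The design domain $D\subset\mathbb R^d$, $d\ge2$, is bounded, connected and Lipschitz. The clamped part $\Gamma\subseteq\partial D$ is a Borel set, possibly empty. The solid has unit density and a symmetric positive definite elasticity tensor $A:\mathbb S^d\to\mathbb S^d$. The non-structural mass $b_0(u)$ is a nonnegative quadratic form of the trace of $u$, continuous on $L^2(\partial D;\mathbb R^d)$. The prescribed volume is $V=v|D|$ with $0<v<1$.

We put
$$H=\{u\in H^1(D;\mathbb R^d)\mid u=0\text{ on }\Gamma\},\qquad \mathcal Eu=A^{1/2}e(u).$$
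Integrals are over $D$ unless indicated. Positive constants $c,C$ depend only on $D$ and $A$ unless stated otherwise. We fix a metric $\operatorname{dist}$ for the weak\* topology of $L^\infty(D;[0,1])$ such that $\operatorname{dist}(\theta,\theta')\le\|\theta-\theta'\|_\infty$. A quotient with $\mu$ in the denominator means $\infty$ when $\mu=0$.

### 2.2 Generalized eigenvalues

**Definition 1.** For nonnegative quadratic forms $a,b$ on a vector space, let
$$\lambda_k(a,b)=\inf_S\ \max_{u\in S\setminus\{0\}}\frac{a(u)}{b(u)},$$
where $S$ ranges over the $k$-dimensional subspaces on which $b$ is positive definite.

This agrees with the extended minimum eigenvalue of [3, 4] for $k=1$; see also [8]. It is nondecreasing in $a$ and nonincreasing in $b$. For $\lambda>0$,
$$\lambda_k(a,b)<\lambda\iff a-\lambda b\text{ is negative definite on some $k$-dimensional subspace}.\tag{1}$$

For a bounded tensor field $T\succeq0$ and a bounded density $\rho\ge0$, we define on $H$
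$$a_T(u)=\int\langle T\mathcal Eu,\mathcal Eu\rangle,\qquad b_\rho(u)=\int\rho|u|^2+b_0(u),\qquad\lambda_k[T,\rho]=\lambda_k(a_T,b_\rho).$$
These eigenvalues are finite if $\int\rho>0$.

### 2.3 Korn inequalities

We use the following standard properties of a Lipschitz domain. Any two points of $D$ are joined by a path in $D$ of length at most $C$. There is $r_0\in(0,1]$ such that, for $x\in D$ and $r\le r_0$, we have $|D\cap B(x,r)|\ge cr^d$, and there is an open *cell* $U(x,r)$ with
$$D\cap B(x,4r)\subseteq U(x,r)\subseteq D\cap B(x,Cr)$$
that is star-shaped with respect to a ball of radius $r$. One takes a ball in the interior, and the part of a tall cylinder above the boundary graph otherwise.

The Korn and Poincaré inequalities in star-shaped domains [14, Chapter I] give, for each $u\in H^1(U;\mathbb R^d)$, an infinitesimal rigid motion $y$ with
$$\int_U|u-y|^2\le Cr^2\int_U|\mathcal Eu|^2.\tag{2}$$
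This also holds for $U=D$ and $r=1$.

**Proposition 1.** *Let $U=U(x,r)$, or let $U=D$ and $r=1$. If $0\le\vartheta\le1$ and $\int_U\vartheta\ge\alpha r^d$ with $0<\alpha\le1$, then*
$$\int_U|u|^2\le C\alpha^{-3}\Big(\int_U\vartheta|u|^2+r^2\int_U|\mathcal Eu|^2\Big).$$

*Proof.* Let $y\ne0$ be affine, and let $Y$ be the maximum of $|y|$ on a ball of radius $Cr$ containing $U$. The part of this ball where $|y|\le tY$ has measure at most $Ctr^d$. Taking $t=c\alpha$ gives
$$\int_U\vartheta|y|^2\ge\tfrac12\alpha r^d\,t^2Y^2\ge c\alpha^3\int_U|y|^2.$$
The claim follows from (2) and the triangle inequality. ∎

**Proposition 2.** *Let $\rho_n\overset{*}{\rightharpoonup}\rho$ in $L^\infty(D)$ with $\int\rho>0$, and let $H_n\subseteq H$ be subspaces. Suppose that*

1. *$\int|\mathcal Eu|^2\le C'a_{T_n}(u)$ on $H_n$, with $C'$ independent of $n$;*
2. *$\liminf a_{T_n}(u_n)\ge a_T(u)$ whenever $u_n\rightharpoonup u$ in $H$ along a subsequence.*

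*Then $\liminf\lambda_k(a_{T_n}|_{H_n},b_{\rho_n}|_{H_n})\ge\lambda_k[T,\rho]$.*

*Proof.* Suppose that the eigenvalues on the left are less than $\lambda$ along a subsequence. Choose $b_{\rho_n}$-orthonormal $u_n^1,\dots,u_n^k\in H_n$ with $a_{T_n}\le\lambda b_{\rho_n}$ on their span. They are bounded in $H^1$ by the first assumption, Proposition 1 and Korn's inequality. By compactness of the embedding and of the trace, their weak limits along a further subsequence are $b_\rho$-orthonormal. By the second assumption, $a_T\le\lambda b_\rho$ on the span of the limits. ∎

### 2.4 Laminates

For $\xi\ne0$, let $P(\xi)$ be the orthogonal projection of $\mathbb S^d$ onto $\{A^{1/2}(a\odot\xi)\mid a\in\mathbb R^d\}^\perp$. Its range is $\{A^{-1/2}S\mid S\in\mathbb S^d,\ S\xi=0\}$. Let $\mathcal G$ be the convex hull of all the $P(\xi)$. This set is compact.

Let $\mathcal N$ consist of the vectors $e_i$ and $e_i-e_j$, $i<j$. The matrices
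$$e_ie_i^\top,\qquad(e_i+e_j)(e_i+e_j)^\top\quad(i<j)\tag{3}$$
span $\mathbb S^d$, and each annihilates a vector of $\mathcal N$. Hence the average $G_0$ of $P(\xi)$ over $\xi\in\mathcal N$ satisfies $G_0\succeq\gamma I$ for some $\gamma\in(0,1]$.

For $\theta\in[0,1)$ and $G\in\mathcal G$, define
$$L(\theta,G)=I-(1-\theta)N^{-1},\qquad N=(1-\theta)I+\theta G,\tag{4}$$
and put $L(1,G)=I$. This is the formula for a sequential laminate of solid and void. We have $0\preceq L\preceq\theta I$. If $\theta>0$ and $G\succ0$, then
$$L^{-1}=I+\frac{1-\theta}{\theta}G^{-1}.\tag{5}$$

**Definition 2.** The set $\mathcal R$ of *relaxed designs* consists of the measurable maps $z=(\theta,G):D\to[0,1]\times\mathcal G$ with $\int\theta=V$. For $\epsilon,\mu\ge0$, put
$$\lambda_k^{\epsilon,\mu}(z)=\lambda_k[L(z)+\epsilon I,\ \theta+\mu],\qquad\lambda_k(z)=\lambda_k^{0,0}(z).$$

A measurable set $E\subset D$ of volume $V$ is a relaxed design with $\theta=\chi_E$ and $L=\chi_EI$, whatever $G$ is.

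**Definition 3.** A *perforated body* is obtained from $D$ by removing finitely many disjoint compact convex subsets of $D$ with nonempty interiors. The set of perforated bodies of volume $V$ is $\mathcal P$. The subset in which every hole contains a ball of radius $h$ is $\mathcal P_h$.

Each $\omega\in\mathcal P$ is a connected Lipschitz domain. Since $H^1$ functions extend into the holes, $\lambda_k(\omega)$ is the classical $k$-th eigenvalue of $\omega$ with traction-free holes.

We use two facts from homogenization. The first combines the lamination formula, the local character of the G-closure, and the lower semicontinuity of energy under H-convergence.

**Proposition 3** ([15], [1, Chapters 1 and 2]). *Let $0<\tau<1$ and let $(\theta,G):D\to[0,1]\times\mathcal G$ be measurable. There are measurable sets $E_n$ with $\chi_{E_n}\overset{*}{\rightharpoonup}\theta$ such that $(\chi_{E_n}+\tau(1-\chi_{E_n}))A$ H-converges to $A^{1/2}L_\tau A^{1/2}$, where*
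$$L_\tau=I-(1-\theta)\Big(\frac{\tau}{1-\tau}I+(1-\theta)I+\theta G\Big)^{-1}\succeq L(\theta,G).$$
*In particular, whenever $u_n\rightharpoonup u$ in $H$ along a subsequence,*
$$\liminf\int(\chi_{E_n}+\tau(1-\chi_{E_n}))|\mathcal Eu_n|^2\ge a_{L(\theta,G)}(u).$$

The second is a version of Avellaneda's theorem [16] that laminates dominate all composites. Appendix A proves it in the form needed for void.

**Proposition 4.** *Let $|E_n|=V$ and $\chi_{E_n}\overset{*}{\rightharpoonup}\theta$. There are a subsequence and a measurable $G:D\to\mathcal G$ such that $\limsup\lambda_k(E_n)\le\lambda_k(\theta,G)$ for every $k$.*

## 3 General results

We show that a true body can reproduce, up to a small relative loss, the eigenvalues that any design attains with ersatz stiffness. The bound on the loss does not depend on the design.

### 3.1 Self-supporting weights

The next inequality has the same weight in the kinetic energy and in the strain energy, and its constant $1/\Lambda$ is as small as we wish. Summation over a tree of cells is a familiar technique for Korn inequalities; see, e.g., [18]. Here we use it to construct the weight.

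**Theorem 5.** *There is $C$ with the following property. Let $\Lambda\ge1$ and $W=v^{-C}e^{C\sqrt\Lambda}$. For every measurable $\theta:D\to[0,1]$ with $\int\theta=V$, there is a measurable weight $w$ with $1\le w\le W$ such that*
$$\int w|u|^2\le\frac1\Lambda\int w|\mathcal Eu|^2+W\int\theta|u|^2\qquad(u\in H^1(D;\mathbb R^d)).\tag{6}$$

*Proof.* Let $r\le r_0$, to be chosen below. Let $j_*\ge1$ be the least integer with $4^{-j_*}\le v^3$, and put $r_*=2^{-j_*}r$. We can cover $D$ by at most $Cr_*^{-d}$ balls of radius $r_*$ centered in $D$. Hence some $x_*\in D$ satisfies
$$\int_{U(x_*,r_*)}\theta\ge cvr_*^d.$$

We build a rooted tree of cells. Its root is $U_0=U(x_*,r_*)$. The root is followed by the chain $U(x_*,2^jr_*)$, $1\le j\le j_*$, which ends at $U(x_*,r)$.

Next, take a maximal $r$-separated subset of $D$ containing $x_*$, and join two of its points if their distance is less than $3r$. The resulting graph has bounded degree. Following paths in $D$ shows that it is connected and has diameter at most $C/r$. Take a shortest-path spanning tree rooted at $x_*$, assign the cell $U(x,r)$ to each vertex $x$, and identify its root with the end of the chain.

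The cells $U_i$ of the whole tree cover $D$. Each has at most $\Delta$ children, where $\Delta\ge2$ depends only on $d$. If $n_i$ is the depth of $U_i$, then $\bar n=\max n_i\le j_*+C/r$.

Put $M_i=\int_{U_i}|u|^2$ and $K_i=\int_{U_i}|\mathcal Eu|^2$. A cell $U_i=U(x,s)$ with $i\neq0$ meets its parent $U_{i'}$ in a set of measure at least $cs^d$. Apply Proposition 1 on $U_i$ with $\vartheta=\chi_{U_{i'}}$, and on $U_0$ with $\vartheta=\theta$. Since $v^{-3}r_*^2\le r^2$, we obtain
$$M_i\le C_1(M_{i'}+r^2K_i)\quad(i\ne0),\qquad M_0\le C_1\Big(v^{-3}\int\theta|u|^2+r^2K_0\Big),$$
where $C_1\ge1$ is independent of $r$, $v$ and $\theta$.

Let $q=2C_1\Delta$, $w_i=q^{\bar n-n_i}$ and $w=\sum_iw_i\chi_{U_i}$. Then $w\ge1$. The weights of the children of a cell sum to at most $1/(2C_1)$ times its own weight. Multiplying the inequalities by $w_i$ and summing therefore gives
$$\int w|u|^2\le\frac12\int w|u|^2+C_1r^2\int w|\mathcal Eu|^2+C_1v^{-3}q^{\bar n}\int\theta|u|^2.$$

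Choose $r=\min\{r_0,(2C_1\Lambda)^{-1/2}\}$. Then $\bar n\le C(\log(1/v)+\sqrt\Lambda)$. There are at most $\Delta^{\bar n+1}$ cells, so both $w$ and $2C_1v^{-3}q^{\bar n}$ are at most $v^{-C}e^{C\sqrt\Lambda}$. ∎

### 3.2 Reinforcement at fixed volume

We first estimate the effect of adding and removing material.

**Proposition 6.** *Let $L=L(\theta,G)$, $0\le s<1$ and $0\le t<\gamma$. There are $G^+,G^-\in\mathcal G$, depending measurably on the data, such that*
$$L(\theta+s(1-\theta),G^+)\succeq(1-\gamma s)L+\gamma sI,\tag{7}$$
$$L((1-t)\theta,G^-)\succeq(1-t/\gamma)L.\tag{8}$$

*Proof.* Denote the left sides by $L^\pm$ and their densities by $\theta^\pm$.

For (7), we may assume $s>0$ and $\theta<1$. Define $G^+$ by $\theta^+G^+=\theta G+s(1-\theta)G_0$. The corresponding operator in (4) satisfies $N^+\succeq(1-s+\gamma s)N$. Thus
$$I-L^+\preceq\frac{1-s}{1-s+\gamma s}(I-L)\preceq(1-\gamma s)(I-L).$$

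For (8), we may assume $t,\theta>0$. Define $G^-$ by $(1-\theta^-)G^-=(1-\theta)G+t\theta G_0$. By continuity in $G$, it suffices to treat $G\succ0$. Operator convexity of the inverse gives
$$(1-\theta^-)(G^-)^{-1}\preceq(1-\theta)G^{-1}+(t\theta/\gamma)I.$$
Using (5) and $I\preceq L^{-1}$, we get
$$(L^-)^{-1}\preceq\frac{L^{-1}+(t/\gamma-t)I}{1-t}\preceq\frac{1-t+t/\gamma}{1-t}L^{-1}\preceq\frac{L^{-1}}{1-t/\gamma}.\qquad∎$$

**Proposition 7.** *There is $C$ with the following property. Let $\Lambda\ge1$, $\kappa_0=v^{-C}e^{C\sqrt\Lambda}$ and $0<\delta\le1/(2\kappa_0)$. For every $z=(\theta,G)\in\mathcal R$, there is $z'=(\theta',G')\in\mathcal R$ such that $\|\theta'-\theta\|_\infty\le\kappa_0\delta$, $L(z')\succeq\delta I$, and*
$$\lambda_k^{0,2\delta}(z')\ge(1-\kappa_0\delta)\min\{\lambda_k^{\delta,0}(z),\Lambda\}\qquad(k\ge1).$$

*Proof.* Take $w$ and $W$ from Theorem 5 with $4\Lambda/\gamma$ in place of $\Lambda$. Choose $C$ so that $\kappa_0\ge8W/(\gamma^2v)$.

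Apply (7) pointwise with $s=2\delta w/\gamma$. The volume grows by at most $2\delta W|D|/\gamma$. Restore the volume $V$ by applying (8) with a constant $t\le2\delta W/(\gamma v)$. Both $s$ and $t/\gamma$ are at most $\kappa_0\delta/4$. The resulting design $z'$ satisfies $\|\theta'-\theta\|_\infty\le\kappa_0\delta$ and
$$L(z')\succeq\alpha\,(L(z)+2\delta wI),\qquad\theta'+2\delta\le\theta+4\delta w/\gamma,$$
where $\alpha=(1-t/\gamma)(1-2\delta W)\ge1-\kappa_0\delta/2$. In particular, $L(z')\succeq\delta I$.

Put $\beta=1+4\delta W/\gamma\le1+\kappa_0\delta/2$. For $0<\lambda\le\Lambda$, inequality (6) gives
$$\frac{4\lambda\delta}{\gamma}\int w|u|^2\le\delta\int w|\mathcal Eu|^2+\lambda(\beta-1)\,b_\theta(u).$$
Half of the added stiffness thus compensates for the added mass. Since $w\ge1$, the other half dominates $\delta I$, and we obtain
$$\alpha^{-1}a_{L(z')}-\lambda b_{\theta'+2\delta}\ \ge\ a_{L(z)+\delta I}-\lambda\beta b_\theta.$$
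By (1), $\lambda_k^{0,2\delta}(z')\ge\alpha\min\{\lambda_k^{\delta,0}(z)/\beta,\Lambda\}$. Finally, $\alpha/\beta\ge1-\kappa_0\delta$. ∎

### 3.3 Realization by perforated bodies

Let $Q$ be an axis-parallel cube divided into $n^d$ equal subcubes. Use coordinates $y$ in which these are unit cubes of the integer grid. The hyperplanes $\xi\cdot y\in\mathbb Z$, $\xi\in\mathcal N$, cut each subcube into $d!$ simplices. From each simplex, remove its closed homothetic copy about the barycenter with volume fraction $1-t$. We call the remaining set the *foam* $Q_{n,t}$. Its characteristic function converges weakly\* to $t$ as $n\to\infty$.

As for other structures made of crossing walls [19], the stiffness of the foam is of the same order as its density.

**Proposition 8.** *There is $c_0\in(0,1]$, depending only on $d$ and $A$, such that for $0<t<1$ and $u_n\rightharpoonup u$ in $H^1(Q;\mathbb R^d)$ along any subsequence,*
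$$\liminf\int_{Q_{n,t}}|\mathcal Eu_n|^2\ge c_0t\int_Q|\mathcal Eu|^2.$$

*Proof.* In a hole, every barycentric coordinate with respect to the surrounding simplex is at least
$$\frac{1-(1-t)^{1/d}}{d+1}\ge t':=\frac{t}{d(d+1)}.$$
For $\xi\in\mathcal N$, the function $\xi\cdot y$ takes exactly two consecutive integer values at the vertices of a simplex. Hence the foam contains the slabs on which $\xi\cdot y$ is at distance less than $t'$ from $\mathbb Z$. Let $\psi_n$ be the characteristic function of these slabs, so that $\psi_n\overset{*}{\rightharpoonup}2t'$.

If $S\in\mathbb S^d$ and $S\xi=0$, then $\psi_nS$ is divergence-free. Put $f_n=\langle S,e(u_n)\rangle$ and $f=\langle S,e(u)\rangle$. For $\phi\in C_c^\infty(\operatorname{int}Q)$,
$$\int_Q\phi\psi_nf_n=-\int_Q\psi_n\,S\nabla\phi\cdot u_n\longrightarrow2t'\int_Q\phi f.$$
Thus $\psi_nf_n\rightharpoonup2t'f$ in $L^2(Q)$. The inequality $f_n^2\ge2ff_n-f^2$ now gives
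$$\liminf\int_{Q_{n,t}}f_n^2\ge\liminf\int_Q\psi_nf_n^2\ge2t'\int_Qf^2.$$
Summing over the spanning family (3) proves the claim. ∎

**Proposition 9.** *Let $z=(\theta,G)\in\mathcal R$ have a uniformly positive definite tensor $L(z)$. Let $\delta,\eta>0$ and $m\in\mathbb N$. There are $c_*,h_0>0$, depending on all the data, and bodies $\omega_h\in\mathcal P_h$ for $0<h\le h_0$, such that $\operatorname{dist}(\chi_{\omega_h},\theta)<\eta$ and*
$$\lambda_k^{\epsilon,\mu}(\omega_h)\ge\min\Big\{\lambda_k^{0,2\delta}(z)-\eta,\ \frac{c_*\epsilon}{\mu h^2}\Big\}$$
*for all $k\le m$, $\epsilon\ge0$ and $0\le\mu\le\delta$.*

*Proof.* Write $\ell_k=\lambda_k^{0,2\delta}(z)-\eta$. Throughout the proof, $k\le m$.

*Step 1: reserving volume.* For small $t>0$, put $V_t=(V-t|D|)/(1-t)$. By (8), there is a pair $z_t=(\theta_t,G_t)$ with $\theta_t=(V_t/V)\theta$ and $L(z_t)\succeq(1-O(t))L(z)$. Since $L(z)$ is uniformly positive definite, Proposition 2 applies as $t\to0$. We can therefore fix $t<1/2$ such that
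$$\lambda_k[L(z_t),\theta_t+2t+2\delta]>\ell_k,\qquad\operatorname{dist}(\theta_t+t(1-\theta_t),\theta)<\eta.$$

*Step 2: a two-phase design.* Put $\tau=c_0t/2$. For a measurable set $E$ with $|E|<|D|$, define $t_E$ by $|E|+t_E|D\setminus E|=V$. Apply Proposition 3 to $z_t$. The resulting sets satisfy $t_{E_n}\to t$. By Proposition 2, one of them, say $E$, satisfies
$$\begin{gathered}\lambda_k[(\chi_E+\tau(1-\chi_E))I,\ \chi_E+2t+2\delta]>\ell_k,\\ t/2<t_E<2t,\qquad\operatorname{dist}(\chi_E+t_E(1-\chi_E),\theta)<\eta.\end{gathered}\tag{9}$$
These conditions persist under small $L^1$ changes of $\chi_E$. For the first one, use Proposition 2 and the fact that $\sqrt{g_n}\,\mathcal Eu_n\rightharpoonup\sqrt g\,\mathcal Eu$ if $u_n\rightharpoonup u$ and bounded coefficients $g_n\ge0$ converge to $g$ in $L^1$. We may thus assume that $D\setminus E$ is a finite union of disjoint closed axis-parallel cubes contained in $D$.

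*Step 3: true holes.* Replace each of these cubes $Q$ by the foam $Q_{n,t_E}$. Together with $E$, the foams form a perforated body $\Omega_n$ of volume exactly $V$. We have $\Omega_n\in\mathcal P_{c_1/n}$ for some $c_1>0$, and
$$\chi_{\Omega_n}\overset{*}{\rightharpoonup}\chi_E+t_E(1-\chi_E).$$

We use the usual extension operator for isolated holes [14]. A simplex minus its hole is a connected Lipschitz shell, and only finitely many shapes occur up to translation and scaling. On each shell, subtract from $u$ its $L^2$ projection onto the rigid motions, extend into the hole, and add the rigid motion back. By Korn's inequality and scaling, this defines a linear map $R_n:H\to H$ with $R_nu=u$ on $\Omega_n$ and
$$\int|\mathcal ER_nu|^2\le C_2\int_{\Omega_n}|\mathcal Eu|^2.\tag{10}$$
On each simplex, $u-R_nu$ has zero trace. The Korn and Poincaré inequalities for such functions, together with (10), give
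$$\int|u-R_nu|^2\le C_3n^{-2}\int|\mathcal Eu|^2.\tag{11}$$
The constants $C_2,C_3$ do not depend on $n$.

Let $a_n=a_{\chi_{\Omega_n}I}$ and $b_n=b_{\chi_{\Omega_n}+2\delta}$. By (10) and Proposition 8, Proposition 2 applies on $H_n=R_nH$ with limit tensor $(\chi_E+\tau(1-\chi_E))I$. The limit density is at most $\chi_E+2t+2\delta$. So (9) gives, for all large $n$,
$$\lambda_k(a_n|_{H_n},b_n|_{H_n})>\ell_k,\qquad\operatorname{dist}(\chi_{\Omega_n},\theta)<\eta.\tag{12}$$

*Step 4: modes inside the holes.* Let $0\le\mu\le\delta$ and $0<\lambda\le\min\{\ell_k,\epsilon n^2/(2C_3\mu)\}$. By (11),
$$\lambda\mu\int|u|^2\le2\lambda\delta\int|R_nu|^2+\epsilon\int|\mathcal Eu|^2.$$
Consequently,
$$a_{(\chi_{\Omega_n}+\epsilon)I}(u)-\lambda b_{\chi_{\Omega_n}+\mu}(u)\ge a_n(R_nu)-\lambda b_n(R_nu).$$
If the left side were negative definite on a $k$-dimensional subspace, $R_n$ would be injective there, and its image would contradict (12). Hence $\lambda_k^{\epsilon,\mu}(\Omega_n)\ge\lambda$. It remains to take $\omega_h=\Omega_n$ with $n=\lfloor c_1/h\rfloor$. ∎

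### 3.4 Comparison theorem

**Theorem 10.** *There is $C$, depending only on $D$ and $A$, with the following property. Let $\Lambda\ge1$,*
$$\kappa=v^{-C}e^{C\sqrt\Lambda},\qquad0<\delta\le1/(2\kappa).$$
*For every $z=(\theta,G)\in\mathcal R$ and $m\in\mathbb N$, there are $c_*,h_0>0$ and bodies $\omega_h\in\mathcal P_h$ for $0<h\le h_0$, such that $\operatorname{dist}(\chi_{\omega_h},\theta)\le\kappa\delta$ and*
$$\lambda_k^{\epsilon,\mu}(\omega_h)\ge\min\Big\{(1-\kappa\delta)\lambda_k^{\delta,0}(z),\ \Lambda,\ \frac{c_*\epsilon}{\mu h^2}\Big\}\tag{13}$$
*for all $k\le m$, $\epsilon\ge0$ and $0\le\mu\le\delta$.*

*Proof.* Apply Proposition 7 with $2\Lambda$ in place of $\Lambda$, and choose $C$ so that $\kappa\ge2\kappa_0$. The design $z'$ satisfies
$$\lambda_k^{0,2\delta}(z')>\min\{(1-\kappa\delta)\lambda_k^{\delta,0}(z),\Lambda\}$$
unless $\lambda_k^{\delta,0}(z)=0$, in which case (13) is trivial. Now apply Proposition 9 to $z'$ with a sufficiently small $\eta\le\kappa\delta/2$. ∎

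## 4 Eigenfrequency optimization of continua

### 4.1 Existing formulation

Let $F:[0,\infty)^m\to\mathbb R$ be continuous and nondecreasing in each variable. Put
$$J^{\epsilon,\mu}(z)=F(\lambda_1^{\epsilon,\mu}(z),\dots,\lambda_m^{\epsilon,\mu}(z)),\qquad J=J^{0,0}.$$
The original problem, with true holes, is
$$J^*=\sup_{\omega\in\mathcal P}J(\omega).$$
Its ersatz approximation maximizes $J^{\epsilon,\mu}$ over shapes, as in the level-set method, or over laminates, as in the homogenization method.

We write $\lambda_k^*=\sup_{\mathcal P}\lambda_k$. This number is finite by Proposition 4 and weak\* compactness.

### 4.2 Extended formulation and approximations

**Theorem 11.** *Let $\epsilon_n,\mu_n\ge0$ and $h_n>0$ tend to zero, and suppose that*
$$\frac{\epsilon_n}{\mu_nh_n^2}\to\infty.\tag{14}$$

(a) *If $z_n=(\theta_n,G_n)\in\mathcal R$ and $\theta_n\overset{*}{\rightharpoonup}\theta$, there are a subsequence and a field $G$ such that*
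$$\limsup\lambda_k^{\epsilon_n,\mu_n}(z_n)\le\lambda_k(\theta,G)\qquad(k\le m).$$

(b) *For every $z=(\theta,G)\in\mathcal R$, there are $\omega_n\in\mathcal P_{h_n}$, for large $n$, such that $\chi_{\omega_n}\overset{*}{\rightharpoonup}\theta$ and*
$$\liminf\lambda_k^{\epsilon_n,\mu_n}(\omega_n)\ge\lambda_k(z)\qquad(k\le m).$$

*Proof.* (a) For large $n$, apply Theorem 10 to $z_n$ with $\Lambda=1+\lambda_m^*$ and $\delta_n=\epsilon_n+1/n$. Use (13) with $\epsilon=\mu=0$. Its left side is less than $\Lambda$, and the third term of the minimum is infinite. We obtain $\omega_n\in\mathcal P$ with $\chi_{\omega_n}\overset{*}{\rightharpoonup}\theta$ and
$$\lambda_k(\omega_n)\ge(1-\kappa\delta_n)\lambda_k^{\delta_n,0}(z_n)\ge(1-\kappa\delta_n)\lambda_k^{\epsilon_n,\mu_n}(z_n).$$
Proposition 4, applied to $\omega_n$, gives the claim.

(b) Apply Theorem 10 to $z$ with $\Lambda=1+\lambda_m(z)$ and a fixed small $\delta$. For all large $n$, we have $\mu_n\le\delta$, $h_n\le h_0$, and $c_*\epsilon_n/(\mu_nh_n^2)\ge\Lambda$ by (14). Then
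$$\lambda_k^{\epsilon_n,\mu_n}(\omega_{h_n})\ge(1-\kappa\delta)\lambda_k(z),\qquad\operatorname{dist}(\chi_{\omega_{h_n}},\theta)\le\kappa\delta.$$
Letting $\delta$ tend to zero sufficiently slowly with $n$ completes the proof. ∎

In the language of [4], the negatives of the objectives epi-converge to $\theta\mapsto-\sup_GJ(\theta,G)$ in the weak\* topology of densities.

**Corollary 12.** *The relaxed problem has a solution, and*
$$\sup_{\omega\in\mathcal P}J(\omega)=\max_{z\in\mathcal R}J(z).\tag{15}$$
*Under the assumptions of Theorem 11, for any design classes $\mathcal P_{h_n}\subseteq\mathcal Z_n\subseteq\mathcal R$,*
$$\lim_{n\to\infty}\ \sup_{\mathcal Z_n}J^{\epsilon_n,\mu_n}=J^*.\tag{16}$$
*Moreover, the weak\* accumulation points of the densities of sequences $z_n\in\mathcal Z_n$ with $J^{\epsilon_n,\mu_n}(z_n)\to J^*$ are exactly the densities of solutions of the relaxed problem.*

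*Proof.* Since $F$ is continuous and nondecreasing, both inequalities of Theorem 11 pass to the objectives. First take $\epsilon_n=\mu_n=0$. Part (a), applied to a maximizing sequence in $\mathcal R$ with weakly\* convergent densities, produces a maximizer. Part (b), applied to this maximizer, proves (15).

For general parameters, (a) bounds the upper limit in (16) by $J^*$, and (b) bounds the lower limit by $J^*$. Part (a) also shows that each accumulation point is an optimal density. Part (b) shows that each optimal density occurs. ∎

In particular, $J^*$ is also the supremum over all measurable sets of volume $V$. If $\mathcal Z_n\supseteq\mathcal P$ and $\epsilon_n>0$, we can always choose $h_n$ so that (14) holds. No relation between $\mu_n$ and $\epsilon_n$ is then required.

**Theorem 13.** *Suppose in addition that $F$ is positively homogeneous of degree one; for example, $J=\lambda_k$. Let $\mathcal P\subseteq\mathcal Z\subseteq\mathcal R$ and*
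$$\kappa=v^{-C}\exp\big(C\sqrt{1+\lambda_m^*}\big),$$
*with $C$ as in Theorem 10. For $0<\epsilon\le1/(2\kappa)$ and $0\le\mu\le1/(2\kappa)$,*
$$(1-\kappa\mu)J^*\le\sup_{\mathcal Z}J^{\epsilon,\mu}\le(1+2\kappa\epsilon)J^*.\tag{17}$$

*Proof.* Take $\Lambda=1+\lambda_m^*$. For $z\in\mathcal Z$, apply Theorem 10 with $\delta=\epsilon$. As in the proof of Theorem 11(a), we obtain $\omega\in\mathcal P$ with $\lambda_k(\omega)\ge(1-\kappa\epsilon)\lambda_k^{\epsilon,\mu}(z)$ for $k\le m$. Since $(1-\kappa\epsilon)^{-1}\le1+2\kappa\epsilon$, the upper bound follows.

The lower bound is immediate if $\mu=0$. Otherwise, apply Theorem 10 to any $\omega\in\mathcal P$ with $\delta=\mu$. For sufficiently small $h$, (13) gives $\lambda_k^{\epsilon,\mu}(\omega_h)\ge(1-\kappa\mu)\lambda_k(\omega)$ for $k\le m$. ∎

**Remark 1.** The SIMP method uses the stiffness $(\theta^p+\epsilon)I$ and the mass $\theta+\mu$. If $p\ge1/\gamma$, the convexity inequality $\theta^p+p\theta^{p-1}(1-\theta)\le1$ gives
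$$\theta^pI\preceq\frac{\gamma\theta}{1-\theta+\gamma\theta}I\preceq L(\theta,G_0).$$
This kind of comparison is due to Bendsøe and Sigmund [20]. The optimal SIMP value therefore lies between $\sup_{\mathcal P}J^{\epsilon,\mu}$ and $\sup_{\mathcal R}J^{\epsilon,\mu}$, and also satisfies (17).

**Remark 2.** The proofs apply to scalar $u$, with $\mathcal Eu=\nabla u$, constants in place of rigid motions, and $P(\xi)=I-\xi\xi^\top/|\xi|^2$. For $\Gamma=\emptyset$ and $b_0=0$, (15) is then an exact relaxation of the maximization of Neumann eigenvalues among subdomains of $D$. Its conductivity is $L(\theta,G)$, whereas the density model of [8] uses the upper bound $\theta I$.

### 4.3 Simple examples

We show that condition (14) and the form of estimate (17) cannot be improved. Take $b_0=0$ and $J=\lambda_k$, with a fixed $k=m>d(d+1)/2$. In this subsection, constants may also depend on $k$, but not on $v$.

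**Proposition 14.** *Let $0<\epsilon\le1$ and $\mu\ge0$.*

(a) *For small $v$, we have $\lambda_k^*\ge cv^{-2/d}$.*

(b) *Every $\omega\in\mathcal P_h$ satisfies $\lambda_k^{\epsilon,\mu}(\omega)\le C\epsilon/(\mu h^2)$. This also holds for $\epsilon=0$.*

(c) *Every $z\in\mathcal R$ satisfies $\lambda_k^{\epsilon,0}(z)\ge(1+\epsilon)\lambda_k(z)$ and $\lambda_k^{\epsilon,\mu}(z)\le\lambda_k^{\epsilon,0}(z)/(1+\mu)$.*

(d) *Every $z\in\mathcal R$ satisfies $\lambda_k^{\epsilon,\epsilon}(z)\le C\log^2(2/\epsilon)$.*

*Proof.* (a) By (15), we may use a ball of volume $V$ compactly contained in $D$. Its $k$-th free eigenvalue is a positive multiple of $V^{-2/d}$, because $k$ exceeds the dimension of the rigid motions.

(b) Use a fixed $k$-dimensional space of smooth fields supported in the unit ball, rescaled to a ball of radius $h$ inside a hole.

(c) This follows from $L\preceq I$ and $\theta\le1$.

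(d) Let $\pi$ be the measure $(\theta+\epsilon)\,dx$. The stiffness is at most $(\theta+\epsilon)I$. Fix $k$ disjoint closed balls of radius $r$ in $D$, and put $n=\lceil\log_2(2^{d+1}/\epsilon)\rceil$.

In each of them, consider the concentric balls $B_i$ of radii $r(1+i/n)/2$, $0\le i\le n$. Since $\pi(B_n)\le2^n\pi(B_0)$, some $i$ satisfies $\pi(B_{i+1})\le2\pi(B_i)$. Let $\zeta$ be the radial cutoff that equals one on $B_i$, vanishes outside $B_{i+1}$, and has $|\nabla\zeta|\le2n/r$. The Rayleigh quotient of $\zeta e_1$ is at most $Cn^2$. The $k$ fields obtained in this way have disjoint supports, which proves (d). ∎

If (14) fails, (b) bounds the optimal values over $\mathcal P_{h_n}$ along a subsequence by a constant independent of $v$. By (a), the convergence (16) then fails for all small $v$. Thus (14) is necessary and sufficient for (16) to hold for all problems.

Part (c) shows that the error is at least linear in $\epsilon$ when $\mu=0$. Together with (17), it shows that the error is at least linear in $\mu$ when $\epsilon\ll\mu$.

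Finally, consider the conventional choice $\mu=\epsilon$ and small $v$. By (17) and (a), the relative error is at most $1/2$ if $\epsilon\le\exp(-C\sqrt{\lambda_k^*})$. By (d), this accuracy requires $\epsilon\le2\exp(-c\sqrt{\lambda_k^*})$. The conventional approximation is therefore consistent, but $\epsilon$ must be exponentially small in the optimal frequency.

## 5 Eigenfrequency optimization of trusses

The same idea explains the finite-dimensional results of [4]. Let
$$K(x)=\sum_jx_jK_j,\qquad\widehat M(x)=\sum_jx_jM_j,\qquad M(x)=M_0+\widehat M(x),$$
where all $K_j$ and $M_j$ are positive semidefinite. Let $X=\{x\ge0\mid l^\top x=V\}$ with $l>0$, and write $\lambda_k(x)=\lambda_k(K(x),M(x))$. Define
$$\lambda_\infty=\sup_{x>0}\lambda_1(K(x),\widehat M(x)).$$
This number depends only on the ground structure and its material.

**Theorem 15.** *The approximation by a lower bound satisfies*
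$$\lim_{\epsilon\to0}\ \sup\{\lambda_k(x)\mid x\in X,\ x_j\ge\epsilon\text{ for all }j\}\ \ge\ \min\Big\{\sup_X\lambda_k,\ \lambda_\infty\Big\},$$
*and equality holds for $k=1$.*

*Proof.* The limit is the supremum of $\lambda_k$ over the strictly positive points of $X$. For $k=1$, it is at most both terms of the minimum, since $M\succeq\widehat M$.

Let $\lambda>0$ be less than the minimum. Choose $x\in X$ with $\lambda_k(x)\ge\lambda$. By homogeneity, there is a strictly positive $w\in X$ with $K(w)\succeq\lambda\widehat M(w)$. For $0<t<1$, the point $x_t=(1-t)x+tw\in X$ is strictly positive, and
$$K(x_t)-(1-t)\lambda M(x_t)\succeq K(x_t)-\lambda\widehat M(x_t)-(1-t)\lambda M_0\succeq(1-t)\big(K(x)-\lambda M(x)\big).$$
By (1), $\lambda_k(x_t)\ge(1-t)\lambda$. Let $t\to0$. ∎

**Proposition 16.** *Consider a truss in $\mathbb R^d$ with Young's modulus $Y$, density $\rho$, and consistent or lumped mass matrices. Suppose that the free nodes can be ordered so that each is joined to earlier or fixed nodes by $d$ bars of length at most $h$, whose unit directions satisfy $\sum\tau_j\tau_j^\top\succeq sI$ with $s>0$. Then*
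$$\lambda_\infty\ge\frac{2sY}{d\rho h^2}.$$

*Proof.* Number the free nodes $1,\dots,n$ in the given order, and let $0<q<1$. Give each of the $d$ bars that attach node $i$ the area $x_j=q^il_j$, where $l_j$ is its length. Give all other bars the area $q^{n+1}$. Write the displacement of node $i$ as $u_i=q^{-i/2}y_i$.

As $q\to0$, the stiffness form converges to $Y\sum_i\sum_j(\tau_j\cdot y_i)^2\ge sY|y|^2$, where $j$ runs over the bars that attach node $i$. The mass form of a bar with ends $i,i'$ is at most $\rho x_jl_j(|u_i|^2+|u_{i'}|^2)/2$. The total structural mass form is thus at most $(d\rho h^2/2+o(1))|y|^2$. ∎

In the first two-bar example of [4], $\sup_X\lambda_1=1$ and $\lambda_\infty=1/2$. Theorem 15 gives exactly the gap found there. In the numerical example of [4], the nodes have unit spacing and $Y/\rho\approx1.3\times10^7$, while the optimal eigenvalue is about $51$. This large separation of scales accounts for the success of the lower-bound approximation, which was observed there without a guarantee.

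## 6 Conclusion

Eigenfrequency maximization over bodies with true holes is exactly relaxed by sequential laminates with void. The ersatz approximation converges to this problem under the sharp condition $\mu h^2/\epsilon\to0$. When the size of holes is unrestricted, the optimal eigenvalues converge at a linear rate. Localized modes can destroy the spectrum of every fixed perforated body without changing the limit of the optimal values, because a light graded foam suppresses them.

The results concern global optima, and the state equation in Section 4 is not discretized. Monotonicity of $F$ is essential to our argument. Consistency for objectives such as gaps between eigenvalues, for perimeter penalties and for buckling is not settled here.

## Appendix A Upper bound by laminates

We prove Proposition 4 by the Hashin–Shtrikman argument; cf. [1, 16].

Extend $f_n=\chi_{E_n}-\theta$ by zero to $\mathbb R^d$. Then $f_n\overset{*}{\rightharpoonup}0$ and $f_n^2\overset{*}{\rightharpoonup}\theta(1-\theta)$ in $D$. Let $\Pi$ be the Fourier multiplier with symbol $I-P(\xi)$. It is an orthogonal projection on $L^2(\mathbb R^d;\mathbb S^d)$.

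By the existence theorem for H-measures [17] and disintegration, there are a subsequence and probability measures $\nu_x$ on the unit sphere such that
$$\|\Pi(f_n\sigma)\|_{L^2(\mathbb R^d)}^2\to\int\theta(1-\theta)\langle(I-G)\sigma,\sigma\rangle,\qquad G(x)=\int_{|\xi|=1}P(\xi)\,d\nu_x(\xi),\tag{18}$$
for every $\sigma\in C_c(D;\mathbb S^d)$. Clearly $G(x)\in\mathcal G$. Put $N=(1-\theta)I+\theta G$.

Fix $u\in H$ and such a $\sigma$, and put $g_n=\Pi(f_n\sigma)$. The Fourier transform of $g_n$ has the form $A^{1/2}(a_n(\xi)\odot\xi)$, with $|a_n(\xi)||\xi|\le C|\widehat g_n(\xi)|$. Hence $g_n=\mathcal Ey_n$, where $\nabla y_n\rightharpoonup0$ in $L^2$. After subtracting constants, $y_n\rightharpoonup0$ in $H^1(D;\mathbb R^d)$.

Choose $\zeta\in C_c^\infty(D;[0,1])$ equal to one on the support of $\sigma$, and put $u_n=u-\zeta y_n\in H$. Then $b_{\chi_{E_n}}(u_n)\to b_\theta(u)$. Moreover, $\mathcal Eu_n-\eta_n\to0$ in $L^2$, where $\eta_n=\mathcal Eu-\zeta g_n$. Pointwise,
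$$\chi_{E_n}|\eta_n|^2\le|\eta_n|^2-(1-\chi_{E_n})\big(2\langle\sigma,\eta_n\rangle-|\sigma|^2\big).$$
Since $g_n\rightharpoonup0$ and $\Pi$ is an orthogonal projection,
$$\int|\eta_n|^2\le\int|\mathcal Eu|^2+\|g_n\|^2_{L^2(\mathbb R^d)}+o(1),\qquad\int(1-\chi_{E_n})\langle\sigma,g_n\rangle=-\|g_n\|^2_{L^2(\mathbb R^d)}+o(1).$$
Together with (18), these give
$$\limsup\int_{E_n}|\mathcal Eu_n|^2\le\Psi(u,\sigma):=\int\Big(|\mathcal Eu|^2-(1-\theta)\big(2\langle\sigma,\mathcal Eu\rangle-\langle N\sigma,\sigma\rangle\big)\Big).\tag{19}$$

Now let $\lambda>\lambda_k(\theta,G)$. Choose a $k$-dimensional subspace $S\subset H$ on which $a_{L(\theta,G)}-\lambda b_\theta$ is negative definite. Define $\sigma_j(u)=N^{-1}\mathcal Eu$ where $\theta<1-1/j$, and $\sigma_j(u)=0$ elsewhere. By (4) and dominated convergence, $\Psi(u,\sigma_j(u))\to a_{L(\theta,G)}(u)$.

Fix a large $j$ and approximate $\sigma_j$ in $L^2$ on a basis of $S$. This gives a linear map $\sigma:S\to C_c(D;\mathbb S^d)$ such that $\Psi(u,\sigma(u))-\lambda b_\theta(u)$ is negative definite on $S$. With this choice, $u_n$ depends linearly on $u\in S$. The quadratic forms
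$$u\mapsto\int_{E_n}|\mathcal Eu_n|^2-\lambda b_{\chi_{E_n}}(u_n)$$
on $S$ are uniformly bounded, and all their limit points are negative definite by (19). They are therefore negative definite for large $n$. In particular, $u\mapsto u_n$ is injective on $S$, and (1) gives $\lambda_k(E_n)<\lambda$. ∎
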